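# Systematic Inflation of Variance Estimates based on the Score Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variances of a maximum likelihood estimate can be computed from the observed Fisher information matrix or from the empirical one, which uses only the scores. Both matrices are unbiased at the true parameter. We ask whether, at the estimated parameter, one of them reports larger variances whatever the model. With $d$ parameters and $n$ observations, the mean ratio of the score-based variances to the observed-information variances is $1+B(\theta)/(dn)+o(1/n)$. We prove that in every regular model the average of $B$ under a prior is at least $d(d+1)/2$ minus the Dirichlet energy of the prior. Hence $B$ can stay nonpositive only on regions whose first Dirichlet eigenvalue is at least that of the multinomial model, and this threshold is optimal in every dimension. A second bound involves the scalar curvature of the Fisher metric and gives $B\ge 2d(d+2)/3$ in location and linear regression models. Among one-parameter models of finite Fisher length $L\ge\pi$, the smallest value of $\sup B$ is exactly $2(1-\pi^2/L^2)$. It is attained by a single latent variable model, which we construct.

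## 1 Introduction

Two moment estimates of the Fisher information matrix are in common use. The observed information $I_{n,obs}$ averages second derivatives of the log-likelihood. The empirical information $I_{n,sco}$ averages outer products of scores. The latter is attractive in latent variable models, where Delattre and Kuhn [1] obtain it from first derivatives during a stochastic EM run. They compare the two estimates at the true parameter and conclude that neither is better in general. Guo [2] and Soen and Sun [3, 4] also compare their variances at a fixed parameter. In practice, however, both matrices are evaluated at the maximum likelihood estimate and then inverted. The theory for that setting has mainly compared the observed information with the expected information and with resampling estimates [5, 6, 7]. The difference $I_{n,sco}-I_{n,obs}$ underlies White's specification test [8], whose distribution was expanded by Chesher and Spady [9]. Closest to our subject are the simulations of Calzolari and Panattoni [10] and Calzolari and Fiorentini [11] in simultaneous equation and Tobit models. They found differences of an almost constant sign, with the scores giving the larger variances. We know of no result saying whether this is a feature of those models or a general law.

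Our contribution is to show that it is a general law once one averages over a large enough range of parameters, and to find exactly how large that range must be. For one-parameter models we also find the least possible inflation and the model that attains it.

Section 2 defines the inflation coefficient. Section 3 proves the lower bounds and studies their optimality. Section 4 gives exact values in examples, including the linear mixed model of [1]. A discussion follows, and the regularity assumptions are listed in the appendix.

## 2 Moment estimates at the maximum likelihood estimate

Let $y_1,\dots,y_n$ be independent with density $g(\cdot;\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. All models satisfy (R1)–(R3) of the appendix, and the maximum likelihood estimate $\hat\theta$ satisfies (R4). Write $s=\partial_\theta\log g$ and $H=-\partial_\theta^2\log g$, so that $I(\theta)=E_\theta[ss^\top]=E_\theta[H]$. The two estimates are
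$$I_{n,sco}(\theta)=\frac1n\sum_{i=1}^n s(y_i;\theta)s(y_i;\theta)^\top,\qquad I_{n,obs}(\theta)=\frac1n\sum_{i=1}^nH(y_i;\theta).$$

Let $r_1,\dots,r_d$ be the eigenvalues of $I_{n,obs}(\hat\theta)I_{n,sco}(\hat\theta)^{-1}$. In linear coordinates that diagonalize both matrices, $r_j$ is the score-based variance of the $j$th coordinate divided by its observed-information variance. These ratios do not depend on the parametrization, because the scores sum to zero at $\hat\theta$.

Denote by $\mathcal RX=X-EX-E[Xs^\top]I^{-1}s$ the residual of a variable $X$ after regression on the score. Applying $\mathcal R$ entrywise, put
$$q=I^{-1/2}\,\mathcal R(ss^\top)\,I^{-1/2},\qquad h=I^{-1/2}\,\mathcal R(H)\,I^{-1/2},\qquad m=q-h .$$
Up to sign, $h$ and $m$ are the exponential and mixture curvatures of Efron and Amari [12, 13]. A change of parameter conjugates $q,h,m$ by a common orthogonal matrix. For random symmetric matrices write
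$$\langle X,Y\rangle=E\operatorname{tr}(XY),\qquad [X,Y]=E(\operatorname{tr}X\operatorname{tr}Y).$$
We define the *inflation coefficient* and its logarithmic version by
$$B=\langle m,q\rangle+\tfrac12[m,m],\qquad B_{\log}=B-\tfrac12\langle m,m\rangle. \tag{1}$$
Their meaning comes from the following expansion, obtained by the method of Cox and Snell [14].

**Proposition 2.1.** *Let $\psi$ be bounded, measurable and $C^3$ near $1$, with $\psi(1)=0$ and $\psi'(1)=1$. Then*
$$E_\theta\sum_{j=1}^d\psi(r_j)=\frac1n\Big(B(\theta)+\tfrac12\psi''(1)\langle m,m\rangle\Big)+o(1/n),$$
*where the sum is taken to be zero if $I_{n,sco}(\hat\theta)$ is singular.*

Thus the mean of the $r_j$ has expectation $1+B/(dn)+o(1/n)$, and the mean of their logarithms has expectation $B_{\log}/(dn)+o(1/n)$. Both statements are understood after truncation, and the truncation level does not matter.

*Proof.* After a linear change of parameter, $I(\theta)=\mathrm{Id}$ at the true value. A bar denotes an empirical mean, taken at $\theta$ unless otherwise indicated.

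Put $\epsilon=n^{-2/5}$. Let $A_n$ be the event on which:

- the empirical means of $s,q,m$ and of their first two derivatives are within $\epsilon$ of their expectations;
- the empirical means of the local suprema of their first three derivatives are within $1$ of their expectations.

By (R2) and the Rosenthal and Markov inequalities, $P(A_n^c)=O(n^{-k})$ for every $k$. On $A_n$, for large $n$, the log-likelihood is strictly concave on a fixed ball around $\theta$. It has one critical point there, equal to $\theta+\bar s+O(\epsilon^2)$. By (R4) and the boundedness of $\psi$, we may take $\hat\theta$ to be this point.

Let $u$ be an entry of $q$ or $m$. We have $Eu=0$ and $E[us]=0$ at every parameter value. Differentiating $Eu=0$ once gives $E\,\partial_ku=0$. Differentiating it twice gives
$$\sum_k\big(E\,\partial_k^2u+2E[s_k\partial_ku]\big)=-E[u\operatorname{tr}(ss^\top-H)]=-E[u\operatorname{tr}m].$$
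On $A_n$, Taylor's formula yields
$$\bar u(\hat\theta)=\bar u+\sum_k\overline{\partial_ku}\;\bar s_k+\frac12\sum_{k,l}E[\partial_k\partial_lu]\,\bar s_k\bar s_l+O(\epsilon^3). \tag{2}$$
The three explicit terms have total expectation $-E[u\operatorname{tr}m]/(2n)$. Also $\bar u(\hat\theta)=\bar u+O(\epsilon^2)$.

Since $\bar s(\hat\theta)=0$, multiplying the two estimates on both sides by $I(\hat\theta)^{-1/2}$ gives $\mathrm{Id}+\bar q(\hat\theta)$ and $\mathrm{Id}+\bar q(\hat\theta)-\bar m(\hat\theta)$. Hence, on $A_n$,
$$\sum_j\psi(r_j)=-\operatorname{tr}\bar m(\hat\theta)+\operatorname{tr}(\bar m\bar q)+\tfrac12\psi''(1)\operatorname{tr}(\bar m^2)+O(\epsilon^3).$$
Insert (2) and take expectations. We have $\epsilon^3=o(1/n)$. The explicit terms have bounded second moments, so $A_n^c$ also contributes $o(1/n)$. ∎

**Remark 2.2.** The proof shows that $\operatorname{tr}\{I^{-1}(I_{n,obs}-I_{n,sco})\}(\hat\theta)$ has mean $[m,m]/(2n)+o(1/n)$ on $A_n$. This part of $B$ is nonnegative at every $\theta$. The other part, $\langle m,q\rangle$, comes from inverting $I_{n,sco}$ and can have either sign.

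**Remark 2.3.** Suppose that for some $\beta\ne0$ the functions $g(\cdot;\theta)^\beta$ all lie in one vector space of dimension $d+1$, as in Amari's $\alpha$-families [13]. The independent functions $g^\beta$ and $\partial_kg^\beta=\beta g^\beta s_k$ span this space. It also contains $\partial_k\partial_lg^\beta=\beta g^\beta(\beta s_ks_l-H_{kl})$. Therefore
$$h=\beta q,\qquad B=(1-\beta)\langle q,q\rangle+\tfrac12(1-\beta)^2[q,q]. \tag{3}$$
In a full exponential family, (3) holds with $\beta=0$.

## 3 Bounding the inflation coefficient from below

We equip $\Theta$ with the Fisher metric $I(\theta)$. Norms, gradients and divergences refer to this metric. Its volume element is $dV=\sqrt{\det I}\,d\theta$ and its scalar curvature is $R$. Let $T_{jkl}=E[s_js_ks_l]$ be the skewness tensor, and let $\tau=I^{-1}E[s\,s^\top I^{-1}s]$ be its trace, a vector field on $\Theta$.

### 3.1 Analytical expressions

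The coefficient $B$ can be written in two ways as a positive constant, plus a divergence, plus nonnegative terms. The second way also involves $R$.

**Proposition 3.1.** *At every point of $\Theta$,*
$$2B=d(d+1)+\operatorname{div}\tau+\tfrac12|\tau|^2+\langle q,q\rangle+\big([q,q]-[q,h]+[h,h]\big), \tag{4}$$
$$B=\frac{2d(d+2)}3+\frac R3+\operatorname{div}\tau+\frac{|T|^2+|\tau|^2}4+\frac{\langle q+h,q+h\rangle}3+\frac{[q+h,q+h]}6. \tag{5}$$

*Proof.* Write $a=\langle q,q\rangle$, $b=\langle h,h\rangle$ and $c=\langle q,h\rangle$. Let $a_0,b_0,c_0$ be the same quantities for $[\cdot,\cdot]$. Then
$$B=a-c+\tfrac12(a_0-2c_0+b_0).$$

Use normal coordinates, so that $I=\mathrm{Id}$ and $\partial I=0$ at the point considered. The relation $0=\partial_lI_{jk}=T_{jkl}-E[H_{jl}s_k]-E[H_{kl}s_j]$ and its cyclic permutations give $E[H_{jk}s_l]=\frac12T_{jkl}$. So we have the orthogonal decompositions
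$$s_js_k=\delta_{jk}+\sum_lT_{jkl}s_l+q_{jk},\qquad H_{jk}=\delta_{jk}+\frac12\sum_lT_{jkl}s_l+h_{jk}. \tag{6}$$
Since $|s|^4=\operatorname{tr}\{(ss^\top)^2\}=(\operatorname{tr}ss^\top)^2$, they imply
$$E|s|^4=d+|T|^2+a=d^2+|\tau|^2+a_0,$$
$$E[s^\top Hs]=d+\tfrac12|T|^2+c,\qquad E[|s|^2\operatorname{tr}H]=d^2+\tfrac12|\tau|^2+c_0 .$$
The first line gives
$$|T|^2-|\tau|^2=d(d-1)+a_0-a. \tag{7}$$

Next, differentiating under the integral as in Bartlett's identities,
$$\operatorname{div}\tau=\sum_k\partial_kE[s_k|s|^2]=E|s|^4-E[|s|^2\operatorname{tr}H]-2E[s^\top Hs].$$
Substituting the three expectations, we obtain
$$\operatorname{div}\tau+\tfrac12|\tau|^2=a-2c-c_0-d(d+1). \tag{8}$$
This is equivalent to (4).

For (5) we use the Gauss equation. With $\chi=2\sqrt g$ we have $I_{jk}=\int\partial_j\chi\,\partial_k\chi\,d\mu$. In normal coordinates,
$$R=\sum_{j,k}(\partial_j\partial_kI_{jk}-\partial_j^2I_{kk})=\int\big\{(\operatorname{tr}\partial^2\chi)^2-\operatorname{tr}((\partial^2\chi)^2)\big\}d\mu .$$
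By (6), $\partial^2\chi=\sqrt g\,(\frac12ss^\top-H)=\sqrt g\,(-\frac12\mathrm{Id}+\frac12q-h)$. Hence
$$R=\tfrac14d(d-1)+(b_0-c_0+\tfrac14a_0)-(b-c+\tfrac14a). \tag{9}$$
Adding (8), one quarter of (7) and one third of (9) gives
$$\frac{2d(d+2)}3+\frac R3+\operatorname{div}\tau+\frac{|T|^2+|\tau|^2}4=\frac{2a-5c-b}3+\frac{a_0-4c_0+b_0}3 .$$
The right side equals $B-\frac13(a+2c+b)-\frac16(a_0+2c_0+b_0)$. ∎

### 3.2 Bounds in any dimension

Consider priors $\phi^2dV$, where $\phi$ is Lipschitz with compact support and $\int\phi^2dV=1$. The energy of such a prior is $\mathcal E(\phi)=\int|\nabla\phi|^2dV$. For an open set $U\subset\Theta$, let $\lambda(U)$ be the infimum of $\mathcal E(\phi)$ over priors supported in $U$. This is the first Dirichlet eigenvalue of $U$, or more generally the bottom of its Dirichlet spectrum. It decreases as $U$ grows.

**Theorem 3.2.** *For every regular model and every such prior,*
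$$\int B\,\phi^2dV\ \ge\ \frac{d(d+1)}2-\mathcal E(\phi), \tag{10}$$
$$\int\Big(B-\frac R3\Big)\phi^2dV\ \ge\ \frac{2d(d+2)}3-\frac{4(d+2)}{d+5}\,\mathcal E(\phi). \tag{11}$$
*In particular, if $B\le0$ on $U$, then $\lambda(U)\ge d(d+1)/2$.*

*Proof.* We complete a square, as in the classical proof of Hardy's inequality. For $k>0$, integration by parts gives
$$\int(\operatorname{div}\tau+k|\tau|^2)\phi^2dV=k\int|\phi\tau-k^{-1}\nabla\phi|^2dV-k^{-1}\mathcal E(\phi). \tag{12}$$
In (4), both $\langle q,q\rangle$ and the term in parentheses are nonnegative. So (12) with $k=1/2$ proves (10).

In orthonormal coordinates, the tensor $\delta_{ij}\tau_l+\delta_{jl}\tau_i+\delta_{li}\tau_j$ has squared norm $3(d+2)|\tau|^2$ and scalar product $3|\tau|^2$ with $T$. Hence $|T|^2\ge3|\tau|^2/(d+2)$. Now (5) and (12) with $k=(d+5)/(4(d+2))$ prove (11). ∎

To see the scale involved, take a Euclidean ball of radius $\varrho$. The function $\varrho^2-|x|^2$ shows that $\lambda\le d(d+4)/(2\varrho^2)$. So for a flat Fisher metric, a ball of radius $2$ already carries a prior with positive average inflation, in every dimension. Here distances are measured with the information of one observation.

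The threshold $d(d+1)/2$ cannot be improved.

**Theorem 3.3.** *For every $d\ge1$ and $\eta>0$, there is a regular model with $B<0$ on all of $\Theta$ and $\lambda(\Theta)<d(d+1)/2+\eta$.*

*Proof.* Let $\Theta$ be the open simplex of probability vectors $p=(p_0,\dots,p_d)$. Fix $\beta=1+1/d$ and $\epsilon>0$. On the sample space $\{0,\dots,d,*\}$ put
$$g(k;p)=\frac{p_k}{1+\epsilon\|p\|_\beta},\qquad g(*;p)=\frac{\epsilon\|p\|_\beta}{1+\epsilon\|p\|_\beta},\qquad \|p\|_\beta=\Big(\sum_kp_k^\beta\Big)^{1/\beta}.$$
The ratios $g(k;p)/g(0;p)$ are coordinates on $\Theta$, so $I$ is positive definite.

The function $g^\beta$ lies in the $(d+1)$-dimensional space $\{w:w(*)=\epsilon^\beta\sum_kw(k)\}$. By (3) and $[q,q]\le d\langle q,q\rangle$,
$$B\le-\langle q,q\rangle/(2d).$$
By the argument of Remark 2.3, the span of $1,s_1,\dots,s_d$ consists of the functions $f$ with $f(*)=\sum_k\omega_kf(k)$, where $\omega_k=p_k^\beta/\|p\|_\beta^\beta$. By strict convexity, the square of a nonconstant function in this span is not in it. Hence $q\neq0$ and $B<0$ everywhere.

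As $\epsilon\to0$, the Fisher metric converges locally uniformly to that of the multinomial model. Through $x_k=2\sqrt{p_k}$, the latter is an orthant of the sphere of radius $2$ in $\mathbb R^{d+1}$. The harmonic polynomial $x_0\cdots x_d$ vanishes on the boundary of the orthant and has eigenvalue $(d+1)(2d)/4=d(d+1)/2$. So some compactly supported function has Rayleigh quotient below $d(d+1)/2+\eta$ for the multinomial metric. The same is then true for small $\epsilon$. ∎

In two important cases no averaging is needed. We call a model a *translation model* if the law of $(s,H)$ under $P_\theta$ does not depend on $\theta$. Examples are location families, and linear regressions or linear mixed models with random covariates in which only the regression coefficients are unknown.

**Corollary 3.4.**

(a) *In a translation model, $B\ge2d(d+2)/3$.*

(b) *If $T$ vanishes identically, then $B\ge d^2$ everywhere. This bound is attained for every $d\ge2$.*

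*Proof.* In (a), $I$ and $T$ are constant. So $R=0$ and $\operatorname{div}\tau=0$, and (5) applies.

In (b), relation (7) gives $\langle q,q\rangle=d(d-1)+[q,q]$, and (4) gives the bound. Equality holds when $\operatorname{tr}q=\operatorname{tr}h=0$. Take the Poisson kernel of hyperbolic space,
$$g(y;\xi,\sigma)\propto\Big(\frac{\sigma}{\sigma^2+|y-\xi|^2}\Big)^{d-1},\qquad y,\xi\in\mathbb R^{d-1},\ \sigma>0.$$
By invariance under hyperbolic isometries, $I$ is a multiple of the hyperbolic metric and $T=0$. For fixed $y$, $\log g$ is an affine function of a Busemann function. Its gradient therefore has constant norm and its Laplacian is constant, with constants independent of $y$. Thus $\operatorname{tr}q=\operatorname{tr}h=0$. ∎

### 3.3 The optimal bound in one-parameter models

Now let $\Theta$ be an interval, with Fisher length $L=\int_\Theta\sqrt{I}\,d\theta$. We first construct the model that will turn out to be extremal.

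Fix $\pi\le L<\infty$ and put $\kappa=2(L^2/\pi^2-1)$. The equation
$$p(1-p)\,v''(p)=\kappa\,v(p) \tag{13}$$
has the solutions $v_0(p)=pF(p)$ and $v_1(p)=v_0(1-p)$, where
$$F(p)=\sum_{k\ge0}f_kp^k,\qquad f_0=1,\qquad f_{k+1}=\frac{k(k+1)+\kappa}{(k+1)(k+2)}f_k .$$
This is the hypergeometric function ${}_2F_1(\alpha,1-\alpha;2;p)$ with $\alpha(1-\alpha)=\kappa$. It is analytic on $\mathbb C\setminus[1,\infty)$ and has a finite limit as $p\to1$ in that domain [15, Chapter 15]. The limit is at least $1$, since $f_k\ge0$. In particular, $v_0$ and $v_1$ are linearly independent.

Set $w_0(p)=F(p)/(1-p)$ and $w_1(p)=F(1-p)/p$, and define
$$g_L(y;p)=\frac1{y\,w_0(p)+(1-y)\,w_1(p)},\qquad y\in[0,1],\ p\in(0,1). \tag{14}$$
The difficulty is to find one positive measure that normalizes all these functions at once.

**Lemma 3.5.** *There is a unique finite positive measure $\rho_L$ on $[0,1]$ such that $\int g_L(y;p)\,\rho_L(dy)=1$ for all $p\in(0,1)$.*

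*Proof.* Put $\zeta=w_0/w_1=v_0/v_1$. The Wronskian of $v_0$ and $v_1$ is a nonzero constant, so $\zeta$ increases from $0$ to $\infty$ on $(0,1)$. Define $f$ on $(0,\infty)$ by $f(\zeta(p))=w_1(p)$. The required identity is
$$f(\zeta)=\int_{[0,1]}\frac{\rho_L(dy)}{y\zeta+1-y}. \tag{15}$$
The derivatives of $f$ at $1$ determine the moments of $\rho_L$, which proves uniqueness. If $\kappa=0$, then $F=1$ and $\rho_L=\delta_0+\delta_1$. Assume from now on that $\kappa>0$.

We use the classical characterization of Stieltjes functions [16, Chapter 7]. If $f$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has $\operatorname{Im}f\le0$ on the upper half-plane, then
$$f(\zeta)=f_\infty+\int_{[0,\infty)}\frac{\nu(dx)}{\zeta+x},$$
with $f_\infty\ge0$, $\nu\ge0$ and $\int(1+x)^{-1}\nu(dx)<\infty$. The substitution $y=1/(1+x)$ turns this into (15), with $f_\infty$ as the mass at $y=0$. It remains to extend $f$ to such a function.

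*Step 1: the argument of $F$.* We apply Hille's Green transform [17] along rays. Fix $p$ with $\operatorname{Im}p>0$, and let $u(x)=v_0(xp)$ for $0<x\le1$. By (13),
$$\frac d{dx}\operatorname{Im}(\bar uu')=\frac{\kappa\operatorname{Im}p}{x\,|1-xp|^2}\,|u|^2,$$
where the bar now denotes complex conjugation. Since $u(x)\sim xp$ near $0$, we get $\operatorname{Im}(\bar uu')>0$ for $x>0$. So $u$ does not vanish and its argument increases.

It follows that $F$ has no zero on the simply connected domain
$$\Omega=\mathbb C\setminus\big((-\infty,0]\cup[1,\infty)\big).$$
Moreover, the branch of $\log F$ that is real on $(0,1)$ has positive imaginary part when $\operatorname{Im}p>0$. Take $\log w_0$ and $\log w_1$ real on $(0,1)$, and put $\Lambda=\log w_0-\log w_1$. For $\operatorname{Im}p>0$ we obtain
$$\operatorname{Im}\log w_1<0<\operatorname{Im}\log w_0,\qquad \operatorname{Im}\Lambda>\arg\frac p{1-p}>0. \tag{16}$$
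The opposite inequalities hold for $\operatorname{Im}p<0$.

*Step 2: inverting $\Lambda$.* Let $\Sigma$ be the strip $\{|\operatorname{Im}z|<\pi\}$, and let $D=\{p\in\Omega:\Lambda(p)\in\Sigma\}$. The derivative $\Lambda'$ is the Wronskian divided by $v_0v_1$, so it never vanishes.

The map $\Lambda:D\to\Sigma$ is proper. Indeed, suppose that $\Lambda(p_j)$ stays in a compact subset of $\Sigma$, and put $\xi_j=p_j/(1-p_j)$. By (16), $|\arg\xi_j|$ stays away from $\pi$. Near $p=0$ and $p=1$ we have $\operatorname{Re}\Lambda=\log|p/(1-p)|+O(1)$, so $\xi_j$ also stays away from $0$ and $\infty$. As $p\mapsto p/(1-p)$ maps $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$, the sequence $p_j$ has a limit point in $\Omega$. By continuity this point lies in $D$.

A proper local biholomorphism is a covering map, and $\Sigma$ is simply connected. So $\Lambda$ maps the component of $D$ containing $(0,1)$ biholomorphically onto $\Sigma$.

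*Step 3: conclusion.* The formula $f(\zeta)=w_1(\Lambda^{-1}(\log\zeta))$ extends $f$ holomorphically to $\mathbb C\setminus(-\infty,0]$. If $\operatorname{Im}\zeta>0$, the corresponding $p$ has $\operatorname{Im}p>0$, and (16) gives
$$-\pi<-\operatorname{Im}\Lambda(p)<\operatorname{Im}\log w_1(p)<0 .$$
Hence $\operatorname{Im}f(\zeta)<0$. ∎

**Theorem 3.6.** *Every regular one-parameter model of Fisher length $L$ satisfies*
$$\sup_\Theta B\ \ge\ 2\Big(1-\frac{\pi^2}{L^2}\Big).$$
*If $\pi\le L<\infty$, equality holds for the model $g_L\,d\rho_L$, in which $B$ is constant. Any other model of that length with equality reduces to it by a change of parameter and passage to a sufficient statistic. If $L=\infty$, equality holds for the location family $g(y;\theta)=1/(\pi\cosh(y-\theta))$.*

*Proof.* Let $L<\infty$ and use the arc length $t\in(0,L)$ as parameter. Formula (5) becomes
$$B=2+T'+\tfrac12T^2+\tfrac12E(q+h)^2. \tag{17}$$
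Let $\phi_\epsilon$ be proportional to $\sin(\pi(t-\epsilon)/(L-2\epsilon))$ on $[\epsilon,L-\epsilon]$ and zero elsewhere, with $\int\phi_\epsilon^2dt=1$. By (12),
$$\int B\phi_\epsilon^2\,dt=2-\frac{2\pi^2}{(L-2\epsilon)^2}+\frac12\int\big\{(\phi_\epsilon T-2\phi_\epsilon')^2+\phi_\epsilon^2\,E(q+h)^2\big\}dt .$$
Letting $\epsilon\to0$ proves the inequality. The case $L=\infty$ follows by restricting to long intervals.

Suppose that equality holds with $\pi\le L<\infty$. Fatou's lemma and continuity give, for all $t$,
$$T=T_*:=\frac{2\pi}L\cot\frac{\pi t}L,\qquad q+h=0\ \text{ almost surely}.$$
By (6) and continuity in $t$, for almost every $y$ we then have
$$s^2+H=2+\tfrac32T_*\,s\qquad\text{for all }t. \tag{18}$$
In terms of $w=1/g$, this reads $w''+\frac32T_*w'=2w$. In the variable $p=\sin^2(\pi t/2L)$ it becomes
$$p(1-p)\,\partial_p^2w+2(1-2p)\,\partial_pw=2(L/\pi)^2\,w,$$
which is (13) for $v=p(1-p)w$.

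Therefore $1/g=C_0(y)w_0+C_1(y)w_1$. Both coefficients are nonnegative, because $w_0/w_1$ ranges over $(0,\infty)$. The statistic $C_0/(C_0+C_1)$ is sufficient, and it has density (14) with respect to the image of the measure $\mu/(C_0+C_1)$. That image is finite, as one sees at $p=1/2$. By Lemma 3.5 it equals $\rho_L$.

Conversely, consider $g_L\,d\rho_L$ with $p=\sin^2(\pi t/2L)$. It satisfies (R1) and (R2), since $g_L$ is smooth and positive and $y$ ranges over a compact set. Reversing the computation shows that it satisfies (18). Taking expectations in (18) gives $I=1$, so $t$ is arc length and the model has length $L$. Comparing (18) with (6) gives $T=T_*$ and $q+h=0$. Then (17) gives $B=2-2\pi^2/L^2$.

In the last model of the statement, $T=0$ by symmetry, and $q+h=0$ by Remark 2.3 with $\beta=-1$. Hence $B=2$. ∎

For $L=\pi$ the extremal model is the Bernoulli model. For every finite $L\geq\pi$ it is a latent variable model of the type considered in [1]. Indeed, (14) is the marginal density of $Y$ when $(Y,Z)$ has the curved exponential density $\exp\{-zy\,w_0(p)-z(1-y)\,w_1(p)\}$ with respect to $\rho_L(dy)\,dz$, $z>0$.

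### 3.4 Bounds on the logarithmic scale

A random ratio and its inverse can both have mean greater than one. The coefficient $B_{\log}$ has no such asymmetry, since the logarithm changes sign when the two estimates are exchanged.

**Proposition 3.7.**

(a) *If $d=1$, then $\int B_{\log}\,\phi^2dV\ge\frac23(1-\mathcal E(\phi))$. Over one-dimensional location families, the infimum of $B_{\log}$ is exactly $2/3$.*

(b) *In a translation model with concave log-likelihood, $B_{\log}\ge d(d+3)/8$.*

(c) *Over two-dimensional location families, $B_{\log}$ is not bounded below.*

*Proof.* We keep the notation of the proof of Proposition 3.1.

(a) For $d=1$, relations (1) and (8) give
$$B_{\log}=a-c=\tfrac23a+\tfrac13\big(2+T'+\tfrac12T^2\big).$$
The bound follows from (12), and in a location family $T'=0$ gives $B_{\log}\ge2/3$. For $g\propto\cosh^{-A}(y-\theta)$ with $A>0$, we have $T=0$, and $h=-q/A$ by Remark 2.3. Then (8) gives $a=2A/(A+3)$, so that
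$$B_{\log}=\frac{2(A+1)}{A+3},\qquad B=\frac{(A+1)(3A+1)}{A(A+3)}. \tag{19}$$
Now let $A\to0$.

(b) Make a linear change of parameter so that $I=\mathrm{Id}$ everywhere. From (1), and (9) with $R=0$,
$$2B_{\log}=a+a_0-2c_0+b_0-b=\tfrac54a+\tfrac34a_0-c-c_0-\tfrac14d(d-1).$$
Since $\operatorname{div}\tau=0$, relations (7), (8) and the formula for $E[s^\top Hs]$ give
$$-c-c_0=E[s^\top Hs]-\tfrac12(a+a_0)+\tfrac12d(d+1).$$
So in every translation model,
$$8B_{\log}=d(d+3)+3a+a_0+4E[s^\top Hs]. \tag{20}$$
Concavity makes the last term nonnegative.

(c) Let $k_1,k_2,k_3$ be unit vectors in the plane with zero sum, and let $P(z)=-\sum_j\cos(k_j^\top z)$. Take the location family generated by the density proportional to $\exp\{-|y|^2/2-\epsilon P(y/\epsilon)\}$. In these coordinates, at $\theta=0$,
$$s=y+\nabla P(y/\epsilon),\qquad H=\mathrm{Id}+\epsilon^{-1}\nabla^2P(y/\epsilon).$$
By the threefold rotational symmetry, $I$ is a scalar matrix. By the Riemann–Lebesgue lemma, $I\to\frac74\mathrm{Id}$ as $\epsilon\to0$. The fourth moment of $s$ stays bounded, hence so do $a$ and $a_0$.

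Write $\mathsf M$ for the mean over a period cell. The same lemma, followed by two integrations by parts using $\Delta P=-P$, gives
$$\epsilon\,E[s^\top Hs]\to\mathsf M(\nabla P^\top\nabla^2P\,\nabla P)=\tfrac12\mathsf M(P|\nabla P|^2)=\tfrac14\mathsf M(P^3)=-\tfrac38 .$$
After rescaling to $I=\mathrm{Id}$, formula (20) shows that $B_{\log}\to-\infty$. ∎

## 4 Examples

### 4.1 Latent variable models

Consider first the linear mixed model of [1],
$$y_{ij}=\beta+z_i+\varepsilon_{ij},\qquad 1\le j\le J,$$
with independent centered Gaussian $z_i$ and $\varepsilon_{ij}$ of unknown variances. It is an open part of a full exponential family with $d=3$, so $h=0$.

Let $x$ be the standardized mean of an individual, and $G$ its standardized within-individual sum of squares. They are independent, and $x$, $(x^2-1)/\sqrt2$, $G$ are orthonormal scores. Gaussian and gamma moments give
$$Eq_{11}^2=0,\quad Eq_{12}^2=3,\quad Eq_{22}^2=6,\quad Eq_{13}^2=Eq_{23}^2=1,\quad Eq_{33}^2=2+\frac4{J-1}.$$
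Hence $B=22+6/(J-1)$. For the design $J=12$ of [1], the leading term $B/(dn)$ is $7.5\%$ at $n=100$ and $1.5\%$ at $n=500$. The simulations of [1] for this model measure the bias of the matrices themselves at the true parameter, where it is zero, so they cannot show this effect.

Consider next any regular model with a random effect $Z\sim\mathcal N(\theta,\Gamma)$, where $\Gamma$ is known and the law of $Y$ given $Z$ does not depend on $\theta$. Then $I\preceq\Gamma^{-1}$. Suppose that the fraction of missing information is bounded away from one, that is, $I\succeq\delta\,\Gamma^{-1}$ on $\mathbb R^d$ for some $\delta>0$. The Fisher metric is then uniformly equivalent to the Euclidean one, so dilating a fixed prior sends its energy to zero. By (10), the average of $B$ under these priors is at least $d(d+1)/2-o(1)$, however nonlinear the observation model is.

Finally, in a mixture whose only unknowns are the weights, Remark 2.3 applies with $\beta=1$ and gives $B=0$. Theorem 3.2 shows that such a model always has $\lambda(\Theta)\ge d(d+1)/2$.

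### 4.2 Comparison between models

The following exact values come from (1), (3), (7), (19) and Section 4.1.

| Model | Dimension | $B$ | $B_{\log}$ |
|---|---|---|---|
| Mixture weights | $d$ | $0$ | $0$ |
| Hyperbolic secant location | $1$ | $2$ | $1$ |
| Logistic location | $1$ | $21/10$ | $6/5$ |
| Gaussian mean | $d$ | $d(d+2)$ | $d(d+3)/2$ |
| Cauchy location and scale | $2$ | $4$ | $0$ |
| Linear mixed model | $3$ | $22+6/(J-1)$ | $13+4/(J-1)$ |

The Gaussian value agrees with the inverse Wishart formula $E\sum_jr_j=dn/(n-d-2)$. Corollary 3.4(a) thus says that every translation model has at least two thirds of the Gaussian inflation. In the Cauchy model $T=0$, $q+h=0$ and $R=-4$, so all the nonnegative remainder terms in (5) vanish.

## 5 Conclusion and discussion

At the maximum likelihood estimate, score-based variances exceed observed-information variances on average, to order $1/n$, in every regular model and under every prior of energy below $d(d+1)/2$. This threshold is optimal. For very spread priors the mean relative excess is at least about $(d+1)/(2n)$, so it matters most when there are many parameters and few individuals. In dimension one we have found the exact minimal inflation for every length $L\ge\pi$.

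These results concern the leading term for independent and identically distributed observations, and they ignore any Monte Carlo error in computing the matrices. They compare the two reported variances with each other, and do not say which is closer to the true variance of $\hat\theta$. For $d\ge2$, the general law concerns the arithmetic mean of the ratios, and Proposition 3.7 shows that it can fail for the geometric mean. We have also not determined, for $d\ge2$, the smallest possible average of $B$ as the energy of the prior tends to zero. It lies between $d(d+1)/2$ and $d(d+2)$.

## 6 Appendix

Densities are taken with respect to a $\sigma$-finite measure $\mu$.

- **(R1)** For every $y$, the function $\theta\mapsto g(y;\theta)$ is positive and infinitely differentiable.
- **(R2)** Every point of $\Theta$ has a neighborhood $K$ such that, for all multi-indices $|\alpha|\ge1$ and all $k\ge1$,
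$$\int\sup_Kg\ \Big(1+\sup_K|\partial_\theta^\alpha\log g|\Big)^kd\mu<\infty .$$
- **(R3)** $I(\theta)$ is positive definite for all $\theta$.

These conditions justify all the differentiations under the integral sign. The last condition is used only in Proposition 2.1.

- **(R4)** For every neighborhood of the true parameter, $\hat\theta$ is a root of the likelihood equation in that neighborhood with probability $1-o(1/n)$.
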